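\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Finest multifold representations of semidefinite constraints:\\ uniqueness, constant rank, and nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
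Nondegeneracy and the naive constant rank conditions of Andreani et al.\ depend on how a semidefinite constraint is cut into blocks. We study the finest way of cutting it near a given point. In each of the usual smoothness classes, every symmetric matrix function is locally congruent to a direct sum of indecomposable blocks that are unique up to order and congruence. For continuously differentiable constraints that satisfy the facial constant rank constraint qualification, we prove two results that apply after facial reduction. First, the Jacobian at one point determines this block structure. Second, any convex enlargement of the cone that preserves the linearized cone also preserves the feasible set locally; this holds for every pointed closed convex cone. For analytic semidefinite constraints, we show that splitting restores nondegeneracy if, and only if, it does so for the linearization and the feasible set is locally $C^1$-diffeomorphic to a convex cone. The last condition can be replaced by facial constant rank up to congruence.\\[0.2cm]
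{\bf Keywords:} Constraint qualifications; Constant rank; Nondegeneracy; Semidefinite programming; Block-diagonalization; Redundant constraints.
\end{abstract}

\section{Introduction}

The subject of this paper is the choice of blocks in nonlinear semidefinite programming (SDP), and its effect on constraint qualifications (CQs). A \emph{multifold} constraint $g_1(x)\succeq0,\dots,g_\ell(x)\succeq0$ can always be stacked into one block-diagonal inequality. The feasible set stays the same, but the theory available for it does not. Nondegeneracy is lost as soon as two active blocks are stacked; see \cite{BonRam} and \cite[Section 6.1]{naive}. The constant rank conditions of Andreani, Haeser, Mito, Ram\'irez, Santos and Silveira \cite{naive} improve on Robinson's CQ at blocks whose zero eigenvalue is simple, and stacking destroys this advantage too. Those authors therefore recommend a minimal choice of blocks. They also point out that constant rank is valuable because it tolerates redundant constraints, which may be very hard to detect.

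Block structure need not be visible. If a block-diagonal matrix $G(x)$ is replaced by a \emph{congruent} one, $P(x)^TG(x)P(x)$ with $P(x)$ invertible, the constraint is unchanged and the zero entries usually disappear. This raises three questions. Is the minimal choice of blocks well defined? Can the blocks, and the redundant ones among them, be found from first derivatives? When is the failure of nondegeneracy only due to a bad choice of blocks? Our answers, all local, are as follows.

\begin{enumerate}
\item In each smoothness class, a symmetric matrix function has a finest multifold representation, and its blocks are unique up to order and congruence (Theorem \ref{thm:unique}). No CQ is needed.

\item Consider a reduced $C^1$ constraint that satisfies the facial constant rank CQ of \cite{facial,minface}, and restrict it to its minimal face. Then redundancy is decided at first order: a convex enlargement of the cone that does not change the linearized cone does not change the feasible set (Theorem \ref{thm:red}). In the SDP case, the constant matrix that block-diagonalizes the Jacobian at one point also block-diagonalizes the nonlinear constraint, and repeated blocks of order at least two coincide as functions. A nonconstant congruence is needed only to separate repeated scalar blocks (Theorem \ref{thm:block}). Thus a model with indecomposable and irredundant blocks can be obtained from one Jacobian (Corollary \ref{cor:model}).

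\item For analytic reduced constraints, we characterize when the finest representation is nondegenerate (Theorem \ref{thm:ndg}). In particular, under Robinson's CQ, if the feasible set has \emph{any} nondegenerate $C^1$ multifold description of the same total order, then an analytic congruence already produces one.
\end{enumerate}

Let us discuss earlier work. The conditions in \cite{forsgren,weak,sequential} cope with structural zeros by weakening nondegeneracy, rather than by searching for another representation. The closest results to the second item are reformulations that achieve the Mangasarian--Fromovitz or Robinson CQ under constant rank. See \cite{lu} and the recent account in \cite{directional} for nonlinear programming (NLP), and \cite{minface} for conic programming. The facial reduction of \cite{minface} is our starting point, and we describe what happens inside the minimal face. For affine second-order cone constraints, the facial CQ is analyzed in \cite{chieu}.

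Block-diagonalization of \emph{linear} SDPs is well developed \cite{GP,MM,MKKK}, and Theorem \ref{thm:block} shows that under constant rank its output is valid for the nonlinear problem. Theorem \ref{thm:unique} belongs to the family of Krull--Schmidt theorems for forms \cite{QSS,sergeichuk}; we give a direct proof, based on a classical formula for pairs of projections \cite[Section I.4.6]{kato}, which also covers finite smoothness. The proof of Theorem \ref{thm:ndg} uses the order-by-order normalization familiar from singularity theory (see \cite{bruce} for symmetric matrices) and an adjugate argument in the spirit of \cite{KV}. To our knowledge, Theorems \ref{thm:red}, \ref{thm:block} and \ref{thm:ndg} are new.

Section \ref{sec:pre} recalls the facial constant rank condition. Section \ref{sec:unique} constructs the finest representation. Sections \ref{sec:red} and \ref{sec:block} treat redundancy and block structure under constant rank, and Section \ref{sec:ndg} treats nondegeneracy. Section \ref{sec:end} concludes.

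\medskip
{\bf Notation:} The point of interest is $x^*=0$, and maps are only considered near it. For a convex cone $C$ in a Euclidean space $\E$, we write $C^*:=\{Y\mid\ip{Y}{Z}\ge0\ \forall Z\in C\}$, and $\ri C$ is its relative interior. The adjoint of a linear map $A$ is $A^*$. The symmetric matrices of order $m$ form the space $\S^m$, with positive semidefinite cone $\S^m_+$. Block-diagonal sums are denoted by $\oplus$, and $I_k\otimes Z$ is the sum of $k$ copies of $Z$. The class $C^\omega$ consists of the real analytic maps, and $r-1:=r$ for $r\in\{\infty,\omega\}$.

\section{Constant rank conditions in conic programming}\label{sec:pre}

Consider the problem
\begin{equation}\label{prob}
\mbox{Minimize } f(x),\qquad\mbox{s.t. } G(x)\in C,
\end{equation}
where $C\subseteq\E$ is a pointed closed convex cone, $G\colon\R^n\to\E$ is $C^1$, and $G(0)=0$. The reduction approach \cite[Section 3.4.4]{BS} puts every multifold second-order cone or semidefinite program in this \emph{reduced} form near a feasible point. The cone $C$ is then a product of $\{0\}^p$, second-order cones and semidefinite cones. We write
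\[
\Omega:=G^{-1}(C),\qquad A_x:=DG(x),\qquad A:=A_0,\qquad K:=A^{-1}(C),
\]
so $K$ is the linearized cone. \emph{Nondegeneracy} means that $A$ is onto $\E$. When $C$ has interior points, \emph{Robinson's CQ} reads
\begin{equation}\label{rob}
Ae\in\inte C\quad\mbox{for some } e\in\R^n.
\end{equation}
It implies that the tangent and linearized cones agree at all feasible points near $0$ \cite[Corollary 2.91]{BS}.

\begin{definition}[\cite{facial,minface}]
The \emph{facial constant rank property} (FCR) holds if there is a ball $V$ around $0$ such that, for every face $F$ of $C$, the dimension of $A_x^{-1}(\spn F)$ is constant for $x\in V$. The \emph{constant rank constraint qualification} (CRCQ) holds if, in addition, $A^*(C^*)$ is closed.
\end{definition}

For $C=\R^m_+$ this is Janin's condition \cite{janin}. Nondegeneracy implies FCR. The faces of $\S^m_+$ are the sets $\{Z\succeq0\mid ZU=0\}$, where $U\subseteq\R^m$ is a subspace. So for $C=\S^m_+$, FCR says that each space
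\begin{equation}\label{NU}
N_x(U):=\{d\in\R^n\mid A_x(d)U=0\}
\end{equation}
has constant dimension on $V$. If $G$ is block-diagonal, then $N_x(U)=N_x(U_1\oplus\dots\oplus U_\ell)$, where the $U_j$ are the projections of $U$ onto the blocks. Hence FCR, like \eqref{rob}, holds for a multifold constraint if, and only if, it holds for the stacked one.

The next lemma is the nonlinear facial reduction of \cite{minface}. It allows us to assume \eqref{rob} whenever CRCQ holds. We include a short proof of the form we need.

\begin{lemma}\label{lem:fr}
Assume CRCQ, and let $F$ be the smallest face of $C$ containing $C\cap\im A$. Near $0$, the set $M:=G^{-1}(\spn F)$ is a manifold that contains $\Omega$, with tangent spaces $A_x^{-1}(\spn F)$. In a chart of $M$, the constraint $G|_M\in F$, regarded in the space $\spn F$, satisfies FCR and \eqref{rob}.
\end{lemma}

\begin{proof}
The rank theorem shows that $M$ is a manifold with these tangent spaces. By minimality of $F$ there is $e$ with $Ae\in\ri F$, which gives \eqref{rob} on $M$. For every face $F'$ of $F$, the space $A_x^{-1}(\spn F')$ is tangent to $M$ at $x\in M$, which gives FCR on $M$.

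Suppose that $x^k\in\Omega\setminus M$ and $x^k\to0$. Let $y^k$ be a nearest point to $x^k$ in $M$. Along a subsequence, $(x^k-y^k)/\|x^k-y^k\|$ tends to a unit vector $d$ normal to $M$ at $0$. For $Y\in C^*\cap F^\perp$ we have $\ip{Y}{G(x^k)-G(y^k)}\ge0$, and hence $\ip{Y}{Ad}\geq0$. Now take any $Z\in F^\perp$. Then $A^*Z\in K^*$, and $K^*=A^*(C^*)$ by closedness, so $A^*Z=A^*Y$ for some $Y\in C^*$. Since $\ip{Y}{Ae}=\ip{Z}{Ae}=0$, we have $Y\in F^\perp$. Thus $\ip{Z}{Ad}\ge0$ for all $Z\in F^\perp$. This makes $d$ tangent to $M$, a contradiction.
\end{proof}

\section{The finest multifold representation}\label{sec:unique}

Fix $r\in\{0,1,\dots,\infty,\omega\}$. In this section all matrix functions are germs at $0$ of class $C^r$, and $G$ takes values in $\S^m$. We do not require $G(0)=0$.

\begin{definition}
Two germs are \emph{congruent}, written $G\cong H$, if $H=P^TGP$ for a germ $P$ with $P(0)$ invertible. A \emph{multifold representation} of $G$ is a congruence $G\cong G_1\oplus\dots\oplus G_\ell$. We call $G$ \emph{indecomposable} if it has no representation with $\ell\ge2$. A representation is \emph{finest} if all its blocks are indecomposable.
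\end{definition}

Congruence preserves the feasible set and the dimension of the kernel at every point.

It is convenient to describe representations by projections. Call a square matrix germ $X$ \emph{$G$-symmetric} if $GX=X^TG$. If $P^TGP=\bigoplus_i G_i$ and $\Pi_i$ are the coordinate projections onto the blocks, then the germs $E_i:=P\Pi_iP^{-1}$ are $G$-symmetric projections with
\begin{equation}\label{split}
E_iE_j=0\quad(i\ne j),\qquad E_1+\dots+E_\ell=I.
\end{equation}
Conversely, let nonzero $G$-symmetric projections satisfy \eqref{split}. Choose a basis matrix $Q_i$ of $\im E_i(0)$ and put $P:=[E_1Q_1,\dots,E_\ell Q_\ell]$. Then $P^TGP$ is block-diagonal, because $E_i^TGE_j=GE_iE_j$. The block attached to a projection $E$ is the restriction of the quadratic form $G(x)$ to $\im E(x)$. It is well defined up to congruence, and we denote it by $G|E$.

Let $X$ be $G$-symmetric, and let $\varphi$ be holomorphic near the spectrum of $X(0)$, with $\varphi(\bar z)=\overline{\varphi(z)}$. Then
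\[
\varphi(X):=\frac1{2\pi i}\oint\varphi(z)(zI-X)^{-1}\,dz
\]
is a real $G$-symmetric germ of class $C^r$. In particular, a partition of the spectrum of $X(0)$ into sets closed under conjugation gives projections satisfying \eqref{split}. Applying this to $G|E$, we obtain:
\begin{itemize}
\item[($*$)] If $G|E$ is indecomposable and $X=EXE$ is $G$-symmetric, then the spectrum of $X(0)$ on $\im E(0)$ has the form $\{\lambda,\bar\lambda\}$.
\end{itemize}

\begin{theorem}\label{thm:unique}
Every symmetric matrix germ of class $C^r$ has a finest multifold representation in that class. If $G_1\oplus\dots\oplus G_\ell$ and $H_1\oplus\dots\oplus H_{\ell'}$ are two of them, then $\ell=\ell'$ and, after reordering, $G_j\cong H_j$ for all $j$.
\end{theorem}

\begin{proof}
Existence follows by induction on $m$. For uniqueness, let $(E_i)$ and $(F_j)$ be the projections of the two representations, and put $E:=E_1$. The germs $EF_jE$ are $G$-symmetric and add up to $E$. So for some $F:=F_j$ the trace of $EFE$ at $0$ is positive. By ($*$), its spectrum on $\im E(0)$ is $\{\lambda,\bar\lambda\}$ with $\operatorname{Re}\lambda>0$. The matrices $EFE=(EF)(FE)$ and $FEF=(FE)(EF)$ have the same nonzero eigenvalues. By ($*$) again, the spectrum of $FEF$ at $0$ on $\im F(0)$ is also $\{\lambda,\bar\lambda\}$.

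The germ $S:=I-(E-F)^2$ is $G$-symmetric, and
\[
SE=ES=EFE,\qquad SF=FS=FEF.
\]
Let $v$ be a complex eigenvector of $S(0)$. If $E(0)v$ or $F(0)v$ is nonzero, then it is an eigenvector for the same eigenvalue, which must be $\lambda$ or $\bar\lambda$. Otherwise the eigenvalue is $1$. Hence the spectrum of $S(0)$ lies in the open right half-plane, and $S^{-1/2}$ is a $G$-symmetric germ that commutes with $E$. Put
\[
W:=FE+(I-F)(I-E),\qquad W':=EF+(I-E)(I-F),\qquad U:=WS^{-1/2}.
\]
Direct multiplication gives $W^TG=GW'$, $W'W=S$ and $WE=FW$. Therefore $U$ is invertible, $U^TGU=G$ and $UE=FU$. It follows that
\[
G|E\cong G|F\qquad\mbox{and}\qquad G|(I-E)\cong G|(I-F).
\]
The first relation says $G_1\cong H_j$. The second says that the sums of the remaining blocks are congruent, and induction on $m$ finishes the proof.
\end{proof}

\begin{remark}
a) If $G(0)\succeq0$ has rank $k$, a Schur complement gives $G\cong I_k\oplus\tilde G$ with $\tilde G(0)=0$. So the finest representation consists of $k$ inactive scalar blocks and of blocks that vanish at $0$. Applied to it, the division into reducible and irreducible blocks made in \cite{naive} depends only on the congruence class of $G$. The scalar blocks are unique up to positive factors.

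b) The theorem concerns the matrix function, not only its feasible set. The constraints $x\ge0$ and $x^3\ge0$ are not congruent.
\end{remark}

For analytic data, splitting is detected by finitely many derivatives. This will be used in Section \ref{sec:ndg}.

\begin{lemma}\label{lem:jet}
Let $G$ be analytic. There is an integer $k$ with the following property. If $P$ is analytic, $P(0)$ is invertible, and the off-diagonal blocks of $P^TGP$ for some partition are $O(\|x\|^k)$, then $\tilde P^TG\tilde P$ is block-diagonal for some analytic $\tilde P$ with $\tilde P(0)=P(0)$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the Noetherian ring of analytic germs, with maximal ideal $\mathfrak m$. The map $\Theta(X):=GX-X^TG$ is $\mathcal O$-linear on $\mathcal O^{m\times m}$. By the Artin--Rees lemma \cite[Corollary 10.10]{AM}, there is $k$ such that
\[
\im\Theta\cap\mathfrak m^k\mathcal O^{m\times m}\subseteq\mathfrak m\im\Theta=\Theta(\mathfrak m\,\mathcal O^{m\times m}).
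\]
Given $P$, put $X:=P(\sum_j j\Pi_j)P^{-1}$. Then $\Theta(X)=O(\|x\|^k)$, so $\Theta(X)=\Theta(X')$ with $X'(0)=0$. Thus $X-X'$ is $G$-symmetric. Its spectral projections satisfy \eqref{split} and equal $P(0)\Pi_jP(0)^{-1}$ at $0$. The construction after \eqref{split}, with the column blocks of $P(0)$ as the $Q_j$, gives $\tilde P$.
\end{proof}

\section{Redundancy under constant rank}\label{sec:red}

We return to problem \eqref{prob}. Deleting a block, passing to principal submatrices, and ignoring off-diagonal blocks all amount to replacing $C$ by a larger cone. Under constant rank, the linearization decides whether such a step is legitimate.

\begin{theorem}\label{thm:red}
Assume FCR and \eqref{rob}. Let $C'\supseteq C$ be a closed convex cone with $A^{-1}(C')=A^{-1}(C)$. Then $G^{-1}(C')$ and $G^{-1}(C)$ coincide near $0$.
\end{theorem}

A difficulty is that $C$ may have infinitely many faces, and the neighborhoods that the rank theorem provides for them may shrink to a point. We use instead the following lemma and a fixed point argument.

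\begin{lemma}\label{lem:faces}
Assume that FCR holds on the ball $V$ and that $A$ is injective. If $\im A$ contains a nonzero point of a face $F$ of $C$, then so does $\im A_x$, for every $x\in V$.
\end{lemma}

\begin{proof}
By FCR for the face $\{0\}$, all $A_x$ are injective. Passing to a subface, we may assume that $\im A$ contains no nonzero point of a proper face of $F$. Then $\im A\cap\spn F$ is a line that meets $\ri F$. Indeed, if its dimension were larger, its nonzero points would form a connected set containing some $Z\in F$ and $-Z\notin F$, and hence a point of the relative boundary of $F$.

By FCR, $\Lambda_x:=\im A_x\cap\spn F$ is a line for every $x\in V$, and it depends continuously on $x$. Also by FCR, $\im A_x\cap\spn F'=\{0\}$ for every proper face $F'$ of $F$, since this is true at $x=0$. So $\Lambda_x$ meets $\ri F$ if, and only if, it meets $F\setminus\{0\}$. The first condition is open in $x$ and the second is closed. As $V$ is connected, both hold on $V$.
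\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}]
\emph{Step 1: coordinates.} We may assume $\E\neq\{0\}$. Since $DG$ has constant rank, $G$ is a $C^1$ submersion followed by a $C^1$ immersion. The hypotheses pass to the immersion, so we may assume that $A$ is injective. Fix $Y_0\in\inte C^*$ and $c>0$ with $\|Z\|\le c\ip{Y_0}{Z}$ for all $Z\in C$. As $\ip{Y_0}{Ae}>0$, a $C^1$ change of variables gives $\ip{Y_0}{G(x)}=x_1$. Then every nonzero $d$ with $A_xd\in C$ has $d_1>0$. For $x$ in a small ball $V$, the convex sets
\[
B_x:=\{v\in\R^{n-1}\mid A_x(1,v)\in C\}
\]
satisfy $\|A_x(1,v)\|\le c$ and $\|v\|\le\beta$ for all $v\in B_x$, with a constant $\beta$.

\emph{Step 2: supporting multipliers.} Define
\[
\mathcal Z:=\{Y\in C^*\mid\ip{Y}{A(1,v)}=0\mbox{ for some }v\in B_0\},\qquad
\mathcal Y:=\{Y\in (C')^*\mid\|A^*Y\|\le1+\beta\}.
\]
The set $\mathcal Z$ is closed and nonempty. Lemma \ref{lem:faces}, applied to the face $C\cap Y^\perp$, shows:
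\begin{equation}\label{persist}
\mbox{for all $Y\in\mathcal Z$ and $x\in V$, there is $v\in B_x$ with $\ip{Y}{A_x(1,v)}=0$.}
\end{equation}
By \eqref{rob}, $\|Y\|$ is bounded by a multiple of $\ip{A^*Y}{e}$ on $C^*\supseteq(C')^*$. Hence $\mathcal Y$ is compact and convex, and $A^*((C')^*)$ is closed, so that it equals $K^*$.

Let $\sigma(p):=\max_{v\in B_0}\ip{p}{v}$. For $\|p\|\le1$ we have $(\sigma(p),-p)\in K^*$, so there is $Y\in\mathcal Y$ with $A^*Y=(\sigma(p),-p)$. Every such $Y$ lies in $\mathcal Z$, as one sees by taking a maximizer $v$. Finally, shrink $V$ so that $\|(A_x-A)^*Y\|\le1/2$ for $x\in V$ and $Y\in\mathcal Y$.

\emph{Step 3: a fixed point.} Let $\bar x\ne0$ be small, with $G(\bar x)\in C'$. As such points tend to $0$, the limits of $\bar x/\|\bar x\|$ lie in $A^{-1}(C')=K$. So we may write $\bar x=(t,\bar y)$ with $t>0$. Fix an integer $N$. To vectors $v^0,\dots,v^{N-1}$ of norm at most $\beta$, attach the points
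\[
x^i:=\frac tN\sum_{k<i}(1,v^k),\qquad i=0,\dots,N,
\]
and write $x^N=(t,y^N)$. They lie in $V$ if $\bar x$ is small, independently of $N$. Consider the correspondence that sends $(v^0,\dots,v^{N-1},Y,p)$, with $\|v^i\|\le\beta$, $Y\in\mathcal Y$ and $\|p\|\le1$, to the product of the sets
\begin{gather*}
\{v\in B_{x^i}\mid\ip{Y}{A_{x^i}(1,v)}\le c\dist(Y,\mathcal Z)\},\quad i=0,\dots,N-1,\\
\{Y'\in\mathcal Y\mid A^*Y'=(\sigma(p),-p)\},\qquad
\operatorname*{arg\,max}_{\|q\|\le1}\ip{q}{\bar y-y^N}.
\end{gather*}
It has closed graph and convex values. Its values are nonempty by Step 2; for the first $N$ factors, apply \eqref{persist} to a nearest point to $Y$ in $\mathcal Z$. By Kakutani's theorem it has a fixed point.

\emph{Step 4: passing to the limit.} At the fixed point we have $Y\in\mathcal Z$. So each $A_{x^i}(1,v^i)$ lies in $C$ and is orthogonal to $Y$. By uniform continuity of $DG$,
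\[
G(x^N)=\frac tN\sum_{i<N}A_{x^i}(1,v^i)+r_N,\qquad r_N\to0\mbox{ as }N\to\infty.
\]
Hence $\dist(G(x^N),C)\le\|r_N\|$ and $\ip{Y}{G(x^N)}=\ip{Y}{r_N}$. Put $s:=\|\bar x-x^N\|$. If $s>0$, then $\|p\|=1$ and $\bar x-x^N=s(0,p)$. Since $\ip{A^*Y}{(0,p)}=-1$, the mean value theorem gives
\[
0\le\ip{Y}{G(\bar x)}\le\ip{Y}{G(x^N)}-\frac s2=\ip{Y}{r_N}-\frac s2 .
\]
As $\mathcal Y$ is bounded, $s\to0$ when $N\to\infty$. Therefore $G(\bar x)\in C$.
\end{proof}

\begin{remark}
Assume FCR and \eqref{rob}.

a) Let $\Psi$ be a linear map that sends $C$ into a closed convex cone $\mathcal K$, and suppose that $(\Psi A)^{-1}(\mathcal K)=K$. Taking $C':=\Psi^{-1}(\mathcal K)$, we see that $\Psi G(x)\in\mathcal K$ describes $\Omega$ near $0$. If $\Psi A$ is onto, this description is nondegenerate.

b) Let $C=\S^m_+$ and suppose that $K$ is polyhedral. For each facet of $K$, take $d$ in its relative interior and $u\ne0$ in $\ker A(d)$. The linear function $u^TA(\cdot)u$ is nonnegative on $K$, positive at $e$ and zero at $d$, so it defines that facet. By a), $\Omega$ is locally described by the finitely many inequalities $u^TG(x)u\ge0$. Thus the constraint is an NLP constraint, whatever the multiplicity of the zero eigenvalue. For linear $G$, compare \cite{ramana}.
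\end{remark}

\begin{example}
Robinson's CQ alone is not enough. For $G(x):=(x_1,x_1-x_2^2)$ and $C:=\R^2_+$, the second inequality is redundant in the linearization but not in the nonlinear system.
\end{example}

\section{Block structure under constant rank}\label{sec:block}

Let $C=\S^m_+$, let $G$ be of class $C^r$ with $r\ge1$ and $G(0)=0$, and assume \eqref{rob}. We first decompose the Jacobian. A constant congruence makes $A(e)=I$. The matrices $A(d)$ are symmetric, so $\R^m$ is then an orthogonal sum of minimal common invariant subspaces. Hence there is a constant invertible matrix $Q$ with
\begin{equation}\label{linsplit}
Q^TA(d)Q=\bigoplus_{j=1}^\ell I_{k_j}\otimes L_j(d),\qquad L_j(e)=I .
\end{equation}
Here the linear maps $L_j\colon\R^n\to\S^{m_j}$ have no nontrivial common invariant subspace, and no two of them are orthogonally similar. Algorithms for such decompositions are given in \cite{MM,MKKK}.

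By Schur's lemma, the matrices that commute with all $L_j(d)$ form a division algebra $\mathcal D_j$. Its symmetric elements are multiples of $I$, because their eigenspaces are invariant. For $i\ne j$, the equations $XL_j(d)=L_i(d)X$, $d\in\R^n$, force $X=0$. Indeed, a nonzero solution would be invertible with $X^TX\in\mathcal D_j$, hence a multiple of an orthogonal matrix.

Let $G_j(x)\in\S^{m_j}$ be the diagonal block of $Q^TG(x)Q$ in the position of the first copy of $L_j$.

\begin{theorem}\label{thm:block}
Assume FCR and \eqref{rob}. Then, for $x$ near $0$,
\[
Q^TG(x)Q=H_1(x)\oplus\dots\oplus H_\ell(x),\qquad
H_j(x)=\begin{cases}I_{k_j}\otimes G_j(x),&m_j>1,\\ \Gamma_j(G_j(x)),&m_j=1,\end{cases}
\]
where $\Gamma_j\colon\R\to\S^{k_j}$ is of class $C^r$, with $\Gamma_j(0)=0$ and $\Gamma_j'(0)=I$. The finest representation of $G$ in the class $C^{r-1}$ is $\bigoplus_jI_{k_j}\otimes G_j$. The multifold constraint $G_1(x)\succeq0,\dots,G_\ell(x)\succeq0$ satisfies FCR and \eqref{rob}.
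\end{theorem}

\begin{proof}
We may assume $Q=I$. Let $\mathcal C$ be the algebra of matrices that commute with all $A(d)$.

\emph{Step 1: kernels inherit the symmetries of $A$.} Let $x\in V$, $d\in\R^n$, $T\in\mathcal C$, and put $U:=\ker A_x(d)$. In the notation \eqref{NU} we have $N_0(U+TU)=N_0(U)$. By FCR, the spaces $N_x(U+TU)\subseteq N_x(U)$ have equal dimensions, so they coincide. Since $d\in N_x(U)$, we get $TU\subseteq U$.

For $x$ near $0$, the matrix $S:=A_x(e)$ is positive definite. So $B(d):=S^{-1}A_x(d)$ is diagonalizable over $\R$, with eigenspaces $\ker A_x(d-\lambda e)$. Every $T\in\mathcal C$ preserves these spaces, and therefore commutes with $B(d)$. Now $\mathcal C$ contains the matrices that act as $R\otimes T$ on the $j$-th summand of \eqref{linsplit} and as zero on the others, for all $R\in\R^{k_j\times k_j}$ and $T\in\mathcal D_j$. Consequently,
\begin{equation}\label{SB}
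A_x(d)=S\,\bigoplus_jI_{k_j}\otimes B_j(d),
\end{equation}
where $B_j(d)$ commutes with $\mathcal D_j$. Both $S$ and $B_j$ depend continuously on $x$, and they equal $I$ and $L_j$ at $x=0$.

\emph{Step 2: different summands are not coupled.} Let $X$ be the block of $S$ that joins a copy of $L_i$ to a copy of $L_j$. The symmetry of \eqref{SB} gives
\begin{equation}\label{inter}
XB_j(d)=B_i(d)^TX\qquad\mbox{for all } d.
\end{equation}
If $i\ne j$, this linear system has only the zero solution at $x=0$, and hence also near $0$. By \eqref{SB}, the corresponding block of $DG$ vanishes near $0$, and so does that of $G$. Thus $G=H_1\oplus\dots\oplus H_\ell$.

\emph{Step 3: repeated scalar blocks.} Fix $j$. Denote by $G_{ab}$ and $S_{ab}$ the blocks of $G$ and $S$ that join copies $a$ and $b$ of $L_j$. Then $G_j=G_{11}$ and
\begin{equation}\label{dab}
DG_{ab}(x)d=S_{ab}B_j(d).
\end{equation}
If $m_j=1$, the gradient of each $G_{ab}$ is a multiple of the nonzero gradient of $G_j$. Using $G_j$ as a coordinate, we obtain $H_j=\Gamma_j(G_j)$ with the stated properties.

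\emph{Step 4: repeated matrix blocks.} Let $m_j>1$, and let $\mathcal S_x$ be the solution space of \eqref{inter} for $i=j$. It is closed under transposition and under right multiplication by $\mathcal D_j$, and it contains the invertible symmetric matrix $S_{11}$. We have $\mathcal S_0=\mathcal D_j$, and the dimension of a solution space is upper semicontinuous. Hence, near $0$,
\begin{equation}\label{Sx}
\mathcal S_x=S_{11}\mathcal D_j,\qquad\mathcal S_x\cap\S^{m_j}=\R S_{11}.
\end{equation}
Fix $a,b$, and put $R:=G_{ab}-\delta_{ab}G_j$ and $\Delta:=S_{ab}-\delta_{ab}S_{11}\in\mathcal S_x$. For each constant $T\in\mathcal D_j$, \eqref{Sx} gives
\[
\Delta T+(\Delta T)^T=c_T(x)S_{11},
\]
with $c_T$ continuous and $c_T(0)=0$. By \eqref{inter} and \eqref{dab}, the map $R_T:=RT+(RT)^T$ satisfies
\[
DR_T(x)d=\big(\Delta T+(\Delta T)^T\big)B_j(d)=c_T(x)\,DG_j(x)d .
\]
The linear map $L_j$ has rank at least two, since otherwise all $L_j(d)$ would be multiples of $I$. So two entries $y_1,y_2$ of $G_j$ can be used as the first two coordinates on a box around $0$. The corresponding entries $\rho_1,\rho_2$ of $R_T$ satisfy $d\rho_i=c_T\,dy_i$. Hence $\rho_i$ depends on $y_i$ only, and $c_T=\rho_1'(y_1)=\rho_2'(y_2)$ is constant. Thus $c_T=0$ on this box, which does not depend on $T$.

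At any point of the box, write $\Delta=S_{11}T_0$ with $T_0\in\mathcal D_j$. If $T_0\ne0$, the choice $T=T_0^{-1}$ gives $c_T=2$ at that point. So $\Delta=0$. By \eqref{dab}, $R$ vanishes, that is, $H_j=I_{k_j}\otimes G_j$.

\emph{Step 5: the remaining claims.} For $m_j=1$ we have $\Gamma_j(t)=tW(t)$, where $W(t):=\int_0^1\Gamma_j'(st)\,ds$ is of class $C^{r-1}$ and $W(0)=I$. The congruence by $W(G_j)^{-1/2}$ turns $H_j$ into $I_{k_j}\otimes G_j$.

Each $G_j$ is indecomposable, even in the class $C^0$. Indeed, if $P^TG_jP$ had two diagonal blocks, so would $P(0)^TL_j(d)P(0)$ for all $d$, because $G_j(0)=0$. Taking $d=e$ shows that the two column spaces of $P(0)$ are orthogonal complements. They would then be invariant under all $L_j(d)$.

Finally, $DG_j(x)d=S_{11}B_j(d)$ has the same kernel as $B_j(d)$. By \eqref{SB}, for any subspaces $U_j\subseteq\R^{m_j}$, the space $\{d\mid (DG_j(x)d)U_j=0\ \forall j\}$ equals $N_x(U)$, where $U$ is the sum of the $U_j$ placed in the first copies. This gives FCR, and \eqref{rob} follows from $L_j(e)=I$.
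\end{proof}

\begin{example}
The exception for scalar blocks is necessary. Let $x\in\R$ and
\[
G(x):=\begin{bmatrix}x&x^2\\x^2&x+x^3\end{bmatrix}.
\]
Since $G'(x)\succ0$ near $0$, FCR and \eqref{rob} hold, and $G\cong x\oplus x$. The values of $G$ span $\S^2$, so no constant congruence diagonalizes it.
\end{example}

Combining the last two theorems removes the assumption \eqref{rob}.

\begin{corollary}\label{cor:model}
Let $C$ be a product of $\{0\}^p$ and semidefinite cones, let $g(x)$ be the stacked semidefinite part of $G(x)$, and assume CRCQ. There are a linear map $\Lambda$ and constant matrices $V_1,\dots,V_q$, with $q\geq0$, which depend only on $C$ and $DG(0)$, such that near $0$
\[
\Omega=\{x\mid\Lambda G(x)=0,\ V_j^Tg(x)V_j\succeq0,\ j=1,\dots,q\}.
\]
This description satisfies Robinson's CQ, each block is indecomposable on the manifold $\{\Lambda G=0\}$, and no block can be deleted.
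\end{corollary}

\begin{proof}
Take $F$ and $M$ from Lemma \ref{lem:fr}. Let the components of $\Lambda$ be elements of $F^\perp$ that $A^*$ maps to a basis of $A^*(F^\perp)$. Then $\{\Lambda G=0\}$ is a manifold that contains $M$ and has the same dimension, so the two agree near $0$. If $F=\{0\}$, we are done.

Otherwise $F$ is isomorphic to a product of semidefinite cones. On $M$, the constraint is the compression of $g$ to the range of the matrices in $\ri F$, and it satisfies FCR and \eqref{rob}. Theorem \ref{thm:block} gives indecomposable blocks $V_j^TgV_j$, where the $V_j$ come from the restriction of $A$ to $A^{-1}(\spn F)$. Keep a minimal subfamily whose linearization still defines $K$. By Theorem \ref{thm:red}, it defines $\Omega$ near $0$. Deleting one more block would enlarge the linearized cone, which is the tangent cone by Robinson's CQ.
\end{proof}

\begin{remark}
Second-order cone blocks are simpler. Assume FCR and \eqref{rob}, and let $g(x)\in K_m$ be such a block, with $g(0)=0$ and $L:=\im Dg(0)$. The block satisfies FCR by itself. If $\dim L=1$, Theorem \ref{thm:red} replaces it by the nonnegativity of its first component. If $\dim L\ge2$, then $L$ is spanned by boundary rays of $K_m$. These rays are faces, so FCR gives $\im Dg(x)=L$, and hence $g(x)\in L$, near $0$. The block becomes a constraint over $K_m\cap L$, which is isomorphic to a second-order cone of dimension $\dim L$. For $\dim L=2$ this is a pair of scalar inequalities.
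\end{remark}

\section{Restoring nondegeneracy}\label{sec:ndg}

We now drop the constant rank assumption and ask when the finest representation of $G(x)\in\S^m_+$, with $G(0)=0$, is nondegenerate as a multifold constraint. A first-order condition is clearly necessary.

\begin{definition}
The Jacobian $A$ is \emph{block-full} if, after a constant congruence, its image is the whole space $\S^{m_1}\oplus\dots\oplus\S^{m_\ell}$ of block-diagonal matrices, where $\sum_jm_j=m$. In that case, an \emph{edge direction} is a vector $d\in K$ for which exactly two blocks of $A(d)$ are singular, each with a one-dimensional kernel.
\end{definition}

Along an edge direction, two smooth pieces of the boundary of $K$ meet at an angle. Higher-order terms that couple the two blocks tend to round off this corner; this is the avoided crossing of eigenvalues \cite{vNW}. For analytic data, it turns out to be the only obstruction. Put
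\[
\Sigma:=\{x\mid\dim\ker G(x)\ge2\}.
\]

\begin{theorem}\label{thm:ndg}
Let $G\colon\R^n\to\S^m$ be analytic, with $G(0)=0$. The following are equivalent.
\begin{itemize}
\item[(a)] The finest analytic representation of $G$ is nondegenerate.
\item[(b)] Robinson's CQ holds, and near $0$ the set $\Omega$ has a nondegenerate description $H_j(x)\in\S^{m_j}_+$, $j=1,\dots,\ell$, by $C^1$ maps with $H_j(0)=0$ and $\sum_jm_j=m$.
\item[(c)] $A$ is block-full, and a local $C^1$ diffeomorphism fixing $0$ maps a closed convex cone onto $\Omega$ near $0$.
\item[(d)] $A$ is block-full, and FCR holds for some $C^1$ map that is congruent to $G$ in the class $C^0$.
\item[(e)] $A$ is block-full, and every edge direction belongs to the tangent cone of $\Sigma$ at $0$.
\end{itemize}
\end{theorem}

The proof needs an algebraic lemma. When $A$ is block-full and has been put in block-diagonal form, we use linear coordinates $x=(X_1,\dots,X_\ell,z)$ in which $A(x)=X_1\oplus\dots\oplus X_\ell$.

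\begin{lemma}\label{lem:div}
Let $i\ne j$, and let $B$ be a polynomial $m_i\times m_j$ matrix. Suppose that $u^TB(d)v=0$ whenever $d$ is an edge direction with singular blocks $i$ and $j$, and $u,v$ span their kernels. Then $B=X_iU+VX_j$ for polynomial matrices $U$ and $V$.
\end{lemma}

\begin{proof}
Let $\mathcal P_i$ be the space of $\R^{m_i}$-valued polynomials in the entries of $X_i$. Let $\varepsilon_i$ send $b\in\mathcal P_i$ to the function $(X_i,u)\mapsto u^Tb(X_i)$, defined on the pairs with $X_i\succeq0$, $u\ne0$ and $\ker X_i=\R u$. We claim that $\ker\varepsilon_i=X_i\mathcal P_i$.

One inclusion is clear. Suppose $\varepsilon_ib=0$. At each such pair, $\adj X_i$ is a multiple of $uu^T$. So $(\adj X_i)b$ vanishes on a nonempty open piece of the smooth part of the real hypersurface $\det X_i=0$. The symmetric determinant is an irreducible polynomial, and hence $(\adj X_i)b=(\det X_i)b'$ for some $b'\in\mathcal P_i$. Multiplying by $X_i$ gives $b=X_ib'$, as claimed.

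The polynomial $m_i\times m_j$ matrices form the real tensor product $\mathcal P_i\otimes\mathcal P_j\otimes\mathcal P$, through $b\otimes b'\otimes q\mapsto q\,b\,b'^T$, where $\mathcal P$ consists of the polynomials in the remaining variables. Along edge directions these variables range independently over a nonempty open set, and evaluation $\varepsilon$ on that set is injective. The hypothesis says that $B\in\ker(\varepsilon_i\otimes\varepsilon_j\otimes\varepsilon)$. This kernel is
\[
(X_i\mathcal P_i)\otimes\mathcal P_j\otimes\mathcal P+\mathcal P_i\otimes(X_j\mathcal P_j)\otimes\mathcal P,
\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ndg}]
Condition (a) gives (b) directly. It also gives (d), since a nondegenerate multifold constraint satisfies FCR after stacking.

\emph{(b)$\Rightarrow$(c).} The map $H:=(H_1,\dots,H_\ell)$ is a submersion, so $\Omega$ is locally diffeomorphic to the product of $\mathcal K:=\prod_j\S^{m_j}_+$ and a linear space. Both descriptions satisfy Robinson's CQ, and hence they have the same linearized cone. Comparing lineality spaces gives $\ker A=\ker DH(0)$. Thus $A=\Theta\circ DH(0)$ for an injective linear map $\Theta$ with $\Theta^{-1}(\S^m_+)=\mathcal K$.

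Regard the elements of $\mathcal K$ as block-diagonal matrices. For positive semidefinite $X$ and $X'$, the inclusion $\im X\subseteq\im X'$ means that $X\preceq cX'$ for some $c>0$. On $\mathcal K$ it is therefore equivalent to $\im\Theta(X)\subseteq\im\Theta(X')$. Every element of $\mathcal K$ belongs to a chain of $m+1$ elements with strictly increasing ranges, so $\Theta$ preserves rank on $\mathcal K$.

Let $R_j$ be the range of the image under $\Theta$ of the identity of block $j$. Then $\dim R_j=m_j$ and $\sum_jR_j=\R^m$, so the sum is direct. The matrices in $\Theta(\S^{m_j})$ have range in $R_j$. By counting dimensions, they are all the symmetric matrices with this property. Hence $A$ is block-full.

\emph{(c)$\Rightarrow$(e).} A block-full Jacobian satisfies \eqref{rob}. After a linear change of the cone, the diffeomorphism $\phi$ has $D\phi(0)=I$, and the cone is then the tangent cone $K$. Let $d$ be an edge direction. The tangent cone of $K$ at $td$, for $t>0$, is the intersection of two half-spaces with independent normals. So is the tangent cone of $\Omega$ at $\phi(td)$ for small $t$. At feasible points outside $\Sigma$, however, Robinson's CQ shows that the tangent cone is $\R^n$ or a half-space. Thus $\phi(td)\in\Sigma$, and $d$ is tangent to $\Sigma$.

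\emph{(d)$\Rightarrow$(e).} Let $H=P^TGP$ satisfy FCR. Since $G(0)=0$, we have $DH(0)d=P(0)^TA(d)P(0)$. For an edge direction $d$, the kernel $U$ of this matrix has dimension two. By FCR and the rank theorem, $\{x\mid H(x)U=0\}$ is a manifold near $0$ to which $d$ is tangent. It is contained in $\Sigma$.

\emph{(e)$\Rightarrow$(a).} We may assume that $A$ is block-diagonal. We show by induction on $k\ge2$ that there is a polynomial matrix $P$, with $P(0)=I$, such that the off-diagonal blocks of $\hat G:=P^TGP$ are $O(\|x\|^k)$. For $k=2$ take $P=I$. Assume the claim for $k$, and let $B$ be the homogeneous part of degree $k$ of the off-diagonal blocks of $\hat G$. Note that $\hat G$ has the same Jacobian at $0$ and the same set $\Sigma$ as $G$.

Let $d$ be an edge direction with singular blocks $i$ and $j$, and let $u,v\in\R^m$ be unit kernel vectors of $A(d)$ supported in these blocks. Complete them to an orthonormal basis by the columns of a matrix $W$, each column supported in one block. For symmetric $Z$ near $A(d)$, define
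\[
\psi(Z):=u^TZv-u^TZW(W^TZW)^{-1}W^TZv .
\]
This is the off-diagonal entry of a Schur complement of order two. It vanishes when $\dim\ker Z\ge2$, and also when $Z$ is block-diagonal. Its derivative at $A(d)$ is $Z\mapsto u^TZv$.

By (e), there are points $t_\nu d^\nu\in\Sigma$ with $t_\nu\downarrow0$ and $d^\nu\to d$. Write $\hat G(t_\nu d^\nu)/t_\nu=D_\nu+O_\nu$, where $D_\nu$ is the block-diagonal part. Then $D_\nu\to A(d)$ and $O_\nu=t_\nu^{k-1}(B(d)+o(1))$. Therefore
\[
0=\psi(D_\nu+O_\nu)-\psi(D_\nu)=t_\nu^{k-1}\big(u^TB(d)v+o(1)\big),
\]
and so $u^TB(d)v=0$.

By Lemma \ref{lem:div}, $B_{ij}=X_iU_{ij}+V_{ij}X_j$ for $i<j$, and we may take $U_{ij}$ and $V_{ij}$ homogeneous of degree $k-1$. Let $N$ have blocks $N_{ij}:=U_{ij}$ and $N_{ji}:=V_{ij}^T$ for $i<j$, and zero diagonal blocks. Then $N^TA(x)+A(x)N=B$. Since $2k-1\ge k+1$,
\[
(I-N)^T\hat G(I-N)=\hat G-B+O(\|x\|^{k+1}).
\]
So $P(I-N)$ proves the claim for $k+1$.

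Lemma \ref{lem:jet} now gives an analytic $\tilde P$, with $\tilde P(0)=I$, such that $\tilde P^TG\tilde P=G_1\oplus\dots\oplus G_\ell$. Its derivative at $0$ is $A$, so this multifold constraint is nondegenerate. Each $DG_j(0)$ is onto $\S^{m_j}$, and hence each $G_j$ is indecomposable. By Theorem \ref{thm:unique}, this is the finest representation.
\end{proof}

\begin{example}
For an integer $k\ge2$, let
\[
G(x):=\begin{bmatrix}x_1&x_3^k\\x_3^k&x_2\end{bmatrix}.
\]
The Jacobian is block-full and $(0,0,1)$ is an edge direction, but $\Sigma=\{0\}$. Hence (c) fails, and $\Omega$ has no nondegenerate $C^1$ description of the form \eqref{prob}, over any cone. Yet $G$ agrees with $x_1\oplus x_2$ up to order $k-1$. The example also shows that Theorem \ref{thm:block} fails under Robinson's CQ alone.
\end{example}

\begin{example}
Analyticity cannot be replaced by $C^\infty$ smoothness. Let $b$ be smooth, zero on $[0,\infty)$ and positive elsewhere, and let
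\[
G(x):=\begin{bmatrix}x_1&b(x_3)\\b(x_3)&x_2\end{bmatrix}\oplus x_3 .
\]
Then $\Omega=\R^3_+$, so (b) holds. As $n=3$, a nondegenerate smooth representation would have three scalar blocks, with gradients along the coordinate axes. Two of them would vanish on a curve through $0$ tangent to the $x_3$-axis. But $\dim\ker G(x)\le1$ whenever $x_3<0$.
\end{example}

\section{Conclusion}\label{sec:end}

The minimal choice of blocks recommended in \cite{naive} is well defined locally, up to congruence in a given smoothness class. Under the facial constant rank CQ and after facial reduction, one Jacobian determines both this choice and the blocks that can be discarded. For analytic constraints with a block-full Jacobian, constant rank up to congruence is the same as nondegeneracy of the finest representation, and it can be recognized from the edges of the feasible set.

We have not classified the constant rank property inside a single indecomposable block. Nor does Theorem \ref{thm:ndg} decide whether a constraint whose Jacobian is not block-full has a nondegenerate description of smaller total order. We leave both questions open.

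\end{document}
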